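# Local Weisfeiler-Lehman Convolutions of No Fixed Order Capture the Local Part of 2-WL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order graph neural networks (GNNs) become affordable on sparse graphs if they only combine vertices within a fixed radius. A graph parameter that such networks of order 2 approximate on graphs of all sizes must be *testable*, i.e., estimable from sampled neighborhoods. It must also be determined by the 2-dimensional Weisfeiler-Lehman (WL) test. For ordinary message passing, the two corresponding conditions are sufficient. We prove that they are not sufficient for 2-WL, and that no fixed increase of the order repairs this. For every $k$, we construct a testable, 2-WL-invariant parameter of bounded-degree graphs on which every order-$k$ network of bounded radius or bounded depth has trivial worst-case error. On hyperfinite classes, in contrast, one additional order always suffices.

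## 1 Introduction

Message passing GNNs are at most as discriminative as the 1-WL test [25], while a refinement step of the stronger 2-WL test takes cubic time. Damke, Melnikov and Hüllermeier [7] therefore restrict 2-WL to vertex pairs at distance at most $r$. Their 2-WL-GNN consists of a few such layers followed by mean pooling, and it runs in linear time on graphs of bounded degree. They ask how this architecture relates to 2-WL, and what role the radius plays.

Zhou et al. [26] showed that radius-restricted refinements form a strict hierarchy below 2-WL. Some loss is unavoidable, since no local method can tell one long cycle from two. What matters for the design is whether anything *local* is lost:

> If a task depends only on the local structure of a graph, and 2-WL suffices to solve it, does a convolution of sufficiently large radius and depth solve it on graphs of all sizes?

Earlier results suggest a positive answer. For a fixed graph size, higher-order networks approximate every continuous function that respects the corresponding WL test [2]. For message passing, there are approximation theorems that are uniform in the size [1, 4]. The logical characterization of message passing by Barceló et al. [3] rests on a theorem of this kind for first-order properties [23]. Finally, if a finite linear combination of homomorphism counts is 2-WL-invariant, then all of its patterns have treewidth at most two [17, 20].

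We show that the answer is nevertheless negative, and that the gap is unbounded. We call a task local if it is testable, i.e., continuous in the distribution of neighborhoods. The following table lists the order of local convolutions needed to approximate all such tasks.

| Testable tasks determined by | Bounded-degree inputs | Order needed |
|---|---|---|
| 1-WL | all | $1$ (Proposition 2.6) |
| 2-WL | all | **no fixed order suffices** (Theorem 3.1) |
| $k$-WL | hyperfinite | at most $k+1$ (Theorem 4.2) |

The lower bound holds for bounded radius with unlimited depth, and for bounded depth with unlimited radius. Related separations are known for first-order logic [14, 24]. They use linear orders, which have unbounded degree and are destroyed by a single wrong edge. A testable parameter has to tolerate a small fraction of arbitrary errors while remaining exactly invariant. This is the main difficulty.

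Our construction uses a symmetry of an infinite graph that every statistically similar finite graph must break, in a way that 2-WL can see. This phenomenon is closely related to the failure of the Aldous–Lyons conjecture [5]. The group-theoretic ingredient, Lemma 3.4, adapts existing ideas. Its compression and median argument comes from the recent construction of a non-sofic group [22], and the pair of groups is a variant of one used by Kun and Thom [16]. We cite these two works from memory, and we prove the lemma from Kun's expander decomposition [15].

Section 2 fixes the terminology and treats 1-WL. Section 3 contains the main result, Section 4 the positive result for hyperfinite graphs, and Section 5 the remaining questions.

## 2 Preliminaries

**Definition 2.1.** Fix a degree bound $d$ and a finite label set. Let $\mathcal G$ be the class of finite, nonempty, simple undirected graphs of maximum degree at most $d$ with labeled vertices and edges. We write $n=|\mathcal V_G|$. The *$\rho$-ball* of a vertex is the rooted labeled subgraph induced by the vertices within distance $\rho$, and $\nu_\rho$ is the largest possible size of such a ball. The distribution of the $\rho$-ball of a uniformly random vertex is $\mathit{ball}_\rho(G)$. A vertex function is *local* if it depends only on the ball of some fixed radius.

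**Definition 2.2.** A parameter $f:\mathcal G\to[0,1]$ is *testable* if for every $\varepsilon>0$ there are $\rho$ and $\delta>0$ with
$$\|\mathit{ball}_\rho(G)-\mathit{ball}_\rho(H)\|_1\le\delta\ \Longrightarrow\ |f(G)-f(H)|\le\varepsilon .$$

These are the parameters that can be estimated from a constant number of sampled balls [9]. Averages of local functions are testable, and so are uniform limits of testable parameters. A testable parameter is unchanged if $G$ is replaced by several disjoint copies of $G$.

### 2.1 The Weisfeiler-Lehman Test and Its Localization

**Definition 2.3.** Let $k\ge2$ and $r\in\mathbb N\cup\{\infty\}$. A tuple is *$r$-close* if its entries have pairwise distance at most $r$. The initial color $\chi^{(0)}(\bar u)$ of an $r$-close $k$-tuple records its labels, adjacencies and equalities. For finite $r$, it also records the pairwise distances. The refinement step is
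$$\chi^{(t+1)}(\bar u)=\Big(\chi^{(t)}(\bar u),\ \{\!\{\,(\chi^{(t)}(\bar u[x/1]),\dots,\chi^{(t)}(\bar u[x/k]))\mid(\bar u,x)\text{ is $r$-close}\,\}\!\}\Big),$$
where $\bar u[x/i]$ replaces the $i$-th entry by $x$.

For $r=\infty$ this is the folklore $k$-WL test. By 1-WL we mean ordinary color refinement. A parameter is *$k$-WL-invariant* if it agrees on any two graphs that $k$-WL does not distinguish. The *type* of a vertex $u$ is the sequence of all 2-WL colors of $(u,u)$. We use three standard facts.

- **(F1)** Two vertices have the same type iff they satisfy the same formulas of three-variable counting logic $\mathsf C^3$ [6]. In particular, the type of $u$ determines its number of neighbors of each type along each edge label. It also determines whether $u$ starts a closed walk with prescribed edge labels and types.
- **(F2)** In a round of the *bijective $(k+1)$-pebble game* [6, 13], Spoiler lifts a pair of pebbles and Duplicator chooses a bijection between the vertex sets. Spoiler then places the pair on a vertex and its image. Duplicator survives as long as the pebbles define a partial isomorphism. If she survives $k+T$ rounds, the multisets of $k$-WL colors after $T$ steps agree.
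- **(F3)** Equivalence under $k$-WL is preserved by disjoint unions, since it amounts to equal homomorphism counts from all connected graphs of treewidth at most $k$ [8].

### 2.2 Graph Neural Networks

**Definition 2.4.** A *$(k,r,T)$-network* is any real-valued function of the multiset of colors $\chi^{(T)}$ from Definition 2.3. For $T=\infty$, it may depend on the multisets of all steps. It is *limited* if $r$ or $T$ is finite.

A *mean-pooling network* of order $k$ has finite $r$ and $T$ and the form $g(\mathit{col}(G))$. Here $g$ is Lipschitz, and $\mathit{col}(G)$ is the distribution of $\chi^{(T)}(u,\dots,u)$ for a random vertex $u$. For order 1, we use the 1-WL colors after $T$ steps.

The 2-WL-GNN of [7] is a $(2,r,T)$-network for every choice of widths, weights, activations and pooling. Our lower bound applies to all limited networks, while our upper bounds use only mean-pooling networks. The latter involve finitely many colors, so they can be implemented to any accuracy by sum aggregation and multilayer perceptrons [19, 25].

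Every uniform limit of mean-pooling networks of order $k$ is testable and $k$-WL-invariant. We are interested in the converse.

**Lemma 2.5.** *Let $\mathcal C\subseteq\mathcal G$. Suppose that $\|\mathit{col}(G)-\mathit{col}(H)\|_1\le\delta$ implies $|f(G)-f(H)|\le\varepsilon$ for all $G,H\in\mathcal C$. Then a mean-pooling network approximates $f$ on $\mathcal C$ within $\varepsilon$.*

*Proof.* Put $g(x)=\inf_{H\in\mathcal C}\big(f(H)+\|x-\mathit{col}(H)\|_1/\delta\big)$. At $x=\mathit{col}(G)$, the term for $H=G$ equals $f(G)$, and every term is at least $f(G)-\varepsilon$. ∎

For order 1, the converse follows from the usual covering argument (cf. [23]).

**Proposition 2.6.** *Every testable, 1-WL-invariant parameter is a uniform limit of mean-pooling networks of order 1.*

*Proof.* Given $\varepsilon$, take $\rho,\delta$ from Definition 2.2. Every $G$ has a finite cover $\tilde G$ of girth greater than $2\rho+1$, say with $m$ sheets. 1-WL does not distinguish $\tilde G$ from $m$ copies of $G$, so $f(\tilde G)=f(G)$. The $\rho$-balls of $\tilde G$ are the unfolding trees described by the colors after $\rho$ steps. For $T=\rho$ we thus get $\|\mathit{ball}_\rho(\tilde G)-\mathit{ball}_\rho(\tilde H)\|_1\le\|\mathit{col}(G)-\mathit{col}(H)\|_1$, and Lemma 2.5 applies. ∎

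## 3 Limitations of Local Convolutions of Any Order

**Theorem 3.1.** *There are a degree bound and a finite label set for which the following hold.*

1. *For every $k\ge2$ there is a testable, 2-WL-invariant parameter $f_k:\mathcal G\to[0,1]$ such that every limited network $\Phi$ of order $k$ satisfies $\sup_G|\Phi(G)-f_k(G)|\ge\frac12$.*
2. *There is a single testable, 2-WL-invariant parameter $f$ such that, for every $k\ge2$, every limited network of order $k$ has worst-case error at least $2^{-k}$ on $f$.*

The error $\frac12$ is attained by a constant function.

We first describe a 2-coloring of an infinite group that has no approximate finite version. From it we derive a testable vertex weight which certifies that two partner vertices have different types. Once all partners in a Cai–Fürer–Immerman graph are separated, 2-WL can read off its parity. Finally, we show that limited networks cannot.

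### 3.1 A Coloring Without Finite Approximations

Let $A_+=\mathbb F_2[x_1,x_2,x_3]$ and $A=\mathbb F_2[x_1^{\pm1},x_2^{\pm1},x_3^{\pm1}]$. A matrix $M\in\mathrm{SL}_3(\mathbb Z)$ acts on $A$ by $x^a\mapsto x^{Ma}$. Write $\mathrm{EL}_3$ for the group generated by the elementary matrices $e_{ij}(\cdot)$, and put
$$\Gamma=\mathrm{EL}_3(A)\rtimes\mathrm{SL}_3(\mathbb Z).$$
Let $\Lambda$ be the normal closure, within $\mathrm{EL}_3(A_+)$, of the matrices $e_{ij}(\pi)$ with $\pi(0)=0$. We call the six matrices $e_{ij}(1)\in\mathrm{SL}_3(\mathbb Z)$ the *compressors*.

**Lemma 3.2.**

1. *$\Gamma$ and $\Lambda$ are infinite, have Kazhdan's property (T), and are generated by finitely many involutions. $\Gamma$ is residually finite.*
2. *Every compressor $\tau$ satisfies $\tau\Lambda\tau^{-1}\subseteq\Lambda$. The compressors and $\Lambda$ together generate $\Gamma$.*
3. *There is a surjective homomorphism $\psi:\Lambda\to\mathbb Z_2$ that vanishes on $\tau_*\Lambda\tau_*^{-1}$ for some compressor $\tau_*$.*

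*Proof.* (2) A compressor substitutes $x_j\mapsto x_ix_j$. This preserves both $A_+$ and the condition $\pi(0)=0$. The compressors generate $\mathrm{SL}_3(\mathbb Z)$, and every nonzero $a\in\mathbb Z^3$ lies in the orbit of some $(m,0,0)$ with $m>0$. The generated group therefore contains all $e_{ij}(x^a)$ with $a\ne0$. It also contains $e_{ij}(x^0)=[e_{il}(x_1),e_{lj}(x_1^{-1})]$.

(1) $\mathrm{EL}_3$ of any finitely generated ring has property (T) [10], and this property passes to extensions and to subgroups of finite index. Since $\mathrm{EL}_3(A_+)=\Lambda\cdot\mathrm{EL}_3(\mathbb F_2)$, both groups have (T). In particular, they are finitely generated. The defining generators of $\Lambda$ and their conjugates are involutions, and there are infinitely many of them. Each compressor $\tau$ is inverted by a diagonal involution $D\in\mathrm{SL}_3(\mathbb Z)$, so it is the product of the involutions $\tau D$ and $D$. Reducing exponents and integer matrices modulo $m$ gives finite quotients of $\Gamma$ that separate its elements.

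(3) All elements of $\Lambda$ are congruent to the identity modulo $(x_1,x_2,x_3)$. The coefficient of the monomial $x_1$ in the $(1,2)$ entry is therefore additive. It equals 1 on $e_{12}(x_1)$, and it vanishes after the substitution $x_1\mapsto x_1x_2$. ∎

Fix finite sets of involutions $S_\Lambda\subseteq S$ that generate $\Lambda$ and $\Gamma$. We use them as edge labels. If a vertex $u$ has exactly one neighbor along edges with label $s$, we denote that neighbor by $su$, and we extend this notation to words.

**Definition 3.3.** A vertex $u$ is *$R$-regular* if, for every word $w$ over $S$ of length at most $R$, the vertex $wu$ is defined, and $wu=u$ holds iff $w=1$ in $\Gamma$. A *gauge* on a vertex set $W$ is a map $y:W\to\mathbb Z_2$ with
$$y(su)=y(u)+\psi(s)\qquad\text{whenever } s\in S_\Lambda\text{ and }u,su\in W .$$

The Cayley graph of $\Gamma$ has a gauge, which can be chosen separately on each coset of $\Lambda$. Finite sets with a gauge, however, must have a large boundary.

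**Lemma 3.4.** *There are $R\ge2$ and $c>0$ with the following property. If $W$ is a finite set of $R$-regular vertices that admits a gauge, then at least $c|W|$ edges with labels in $S$ leave $W$.*

We first state the result on which the proof rests. A *sofic approximation* of a finitely generated group is a sequence of finite sets, each with one permutation per generator. Every trivial word must fix almost all points, and every nontrivial word must move almost all points. Here *almost all* means all but $o(n)$, where $n$ is the size of the set.

**Kun's theorem** [15]. *For every sofic approximation of an infinite group with property (T), there is a $\gamma>0$ such that changing $o(n)$ edges of the generator graphs yields disjoint unions of $\gamma$-expanders.* In a $\gamma$-expander, every set $Z$ of at most half of the vertices has at least $\gamma|Z|$ outgoing edges.

The partition into these expanders has three properties.

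- **(K1)** Each generator keeps almost all points in their part.
- **(K2)** Suppose that each generator changes a labeling at only $o(n)$ points. Then almost all points carry the most frequent label of their part. The number of labels is arbitrary.
- **(K3)** Suppose that $h$ takes values in $[0,1]$ and $\sum_u|h(su)-h(u)|=o(n)$ for each generator $s$. Then $h$ has $\ell^1$-distance $o(n)$ from its medians on the parts.

For (K2), apply expansion to all label classes of a part except a largest one. For (K3), apply it to the level sets above and below the median and integrate.

*Proof of Lemma 3.4.* Suppose that there is a counterexample $W$ for $R=i$ and $c=1/i$, for every $i\ge2$. We suppress the index and write $n=|W|$. Redefine $su:=u$ whenever $su\notin W$. Each $s$ then permutes $W$, and each fixed word acts as before on almost all points. We obtain sofic approximations of $\Gamma$ and of $\Lambda$. Moreover, $y(wu)=y(u)+\psi(w)$ holds for almost all $u$, for each fixed word $w$ over $S_\Lambda$.

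Let $\mathcal P$ and $\mathcal Q$ be the partitions given by Kun's theorem for $\Lambda$ and $\Gamma$, respectively. Let $M(u)=|\mathcal P(u)|$ be the size of the part containing $u$. We represent each compressor by a fixed word over $S$.

*Step 1: compressors do not decrease $M$.* Let $\tau$ be a compressor. For $s\in S_\Lambda$ we have $\tau s=w_s\tau$ in $\Gamma$, with a word $w_s$ over $S_\Lambda$. By (K1), $\mathcal P(\tau su)=\mathcal P(\tau u)$ for almost all $u$. Apply (K2) to the labeling $u\mapsto\mathcal P(\tau u)$. It gives, for each $C\in\mathcal P$, a part $C^\tau\in\mathcal P$ with
$$\sum_{C\in\mathcal P}|\tau C\setminus C^\tau|=o(n).\tag{1}$$
By Markov's inequality, $M(\tau u)\ge(1-o(1))M(u)$ for almost all $u$.

*Step 2: compressors preserve $M$.* Let $m(u)$ be a median of $M$ on $\mathcal Q(u)$, chosen once for each part, and put $h=M/(M+m)$. For almost all $u$ we have $m(\tau u)=m(u)$, and hence $h(\tau u)\ge h(u)-o(1)$. Since $\tau$ is a permutation, $\sum_u(h(\tau u)-h(u))=0$. As $h$ is bounded, it follows that
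$$\sum_u|h(\tau u)-h(u)|=o(n).$$
By (K1), the same holds for the elements of $S_\Lambda$. By Lemma 3.2(2) and the triangle inequality, it holds for all of $S$. Since $\frac12$ is a median of $h$ on every part of $\mathcal Q$, (K3) gives $\sum_u|h(u)-\frac12|=o(n)$. Thus $M/m=1+o(1)$ at almost all points, and
$$M(\tau u)=(1+o(1))\,M(u)\quad\text{for almost all }u.\tag{2}$$

*Step 3: the gauge cannot exist.* Take $\tau=\tau_*$, so that $\psi(w_s)=0$ for all $s\in S_\Lambda$. Then (K2) applies to the labeling $u\mapsto y(\tau u)$. Combine this with (1) and (2). For almost all $u$, the part $C=\mathcal P(u)$ satisfies $\tau u\in C^\tau$ and $|C^\tau|\le1.1|C|$, and at least $0.9|C|$ points of $C^\tau$ share one value of $y$. Since $\tau$ is a permutation, almost all points lie in a part on which one value of $y$ has frequency above $0.8$.

Choose $s\in S_\Lambda$ with $\psi(s)=1$. For almost all points, $s$ stays within the part and changes $y$. In a part as above, injectivity of $s$ makes this fail for a fraction of at least $0.6$ of the points. This is a contradiction. ∎

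### 3.2 A Testable Certificate of Broken Symmetry

Fix $R$ and $c$ from Lemma 3.4. A quotient group $X$ of $\Gamma$ is *$L$-faithful* if no nontrivial element of word length at most $L$ becomes trivial in $X$. Finite $L$-faithful quotients exist for every $L$.

**Definition 3.5.** Let $X$ be $R$-faithful. The graph $B(X)$ has *lower* vertices $(v,a)$ and *upper* vertices $(v,a,b)$, for $v\in X$ and $a,b\in\mathbb Z_2$. Its edges are as follows.

| Label | Endpoints |
|---|---|
| $s\in S$ | $(v,a)$ and $(sv,a)$ |
| $z$ | $(v,0)$ and $(v,1)$ |
| $p$ | $(v,a)$ and $(v,a,b)$ |
| $\hat s$, for $s\in S_\Lambda$ | $(v,a,b)$ and $(sv,a,b+a\psi(s))$ |
| $\hat z$ | $(v,0,b)$ and $(v,1,b)$ |

A gauge $y$ on $X$ yields an automorphism that exchanges all $z$-partners:
$$(v,a)\mapsto(v,a+1),\qquad(v,a,b)\mapsto(v,a+1,b+y(v)).\tag{3}$$
Indeed, the gauge equation is exactly what is needed to preserve the $\hat s$-edges. So $B(\Gamma)$ has this symmetry.

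We now consider an arbitrary graph $G\in\mathcal G$, and write $p(u)$ for the set of $p$-neighbors of $u$.

**Definition 3.6.** A vertex $u$ is *sound* if all of the following terms are defined and:

- **(S1)** $u$ is $R$-regular.
- **(S2)** $zsu=szu$ for all $s\in S$.
- **(S3)** $|p(u)|=2$, and $\hat z$ maps $p(u)$ bijectively onto $p(zu)$.
- **(S4)** For $s\in S_\Lambda$, the label $\hat s$ gives bijections $p(u)\to p(su)$ and $p(zu)\to p(szu)$. For each $o\in p(u)$, we have $\hat s\hat zo=\hat z\hat so$ iff $\psi(s)=0$.

Soundness is local. It only concerns degrees and the endpoints of short labeled walks, so it is expressible in $\mathsf C^3$. All lower vertices of $B(X)$ are sound. We call a sound vertex $u$ *tied* if $u$ and $zu$ have the same type.

**Lemma 3.7.** *The set $U$ of tied vertices admits a gauge. Every sound $S$-neighbor of a tied vertex is tied.*

*Proof.* If $u$ and $zu$ have the same type, so do their unique $s$-neighbors $su$ and $szu=zsu$. This proves the second claim.

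For the first claim, it suffices to exclude a closed walk in $U$ whose label word $w$ lies over $S_\Lambda$ and has $\psi(w)=1$. Suppose that such a walk starts at $u$. By (S2), the $w$-walk from $zu$ is closed as well. The word $\hat w$ therefore permutes each of the two-element sets $p(u)$ and $p(zu)$.

By (S4), each step $\hat s$ commutes with $\hat z$ if $\psi(s)=0$, and commutes with it up to a swap otherwise. The number of swaps is odd. Hence $\hat w$ is the identity on exactly one of $p(u)$ and $p(zu)$. The $\mathsf C^3$ statement "some $p$-neighbor starts a closed $\hat w$-walk" then separates $u$ from $zu$, a contradiction. ∎

**Proposition 3.8.** *There is a vertex weight $\omega$ with values in $[0,1]$, defined on all graphs in $\mathcal G$, with the following properties.*

- **(W1)** *If $\omega(u)>0$, then $u$ is sound, and $u$ and $zu$ have different types.*
- **(W2)** *$\omega(u)$ depends only on the type of $u$.*
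- **(W3)** *For every $\varepsilon>0$ there is a local function $\omega_\varepsilon$ with values in $[0,1]$ such that $\sum_u|\omega(u)-\omega_\varepsilon(u)|\le\varepsilon n$ in every graph.*
- **(W4)** *If all vertices reachable from $u$ along $S$-edges are sound, then $\omega(u)=1$.*

*Proof.* Let $P$ be the adjacency matrix of the $S$-edges between sound vertices, divided by $|S|$. It is symmetric with spectrum in $[-1,1]$. By Lemma 3.7, the set $U$ forms a diagonal block of $P$, and Lemma 3.4 applies to every subset of $U$.

Let $h$ be a real function supported on $U$. Apply Lemma 3.4 to the level sets of $h^2$, and then use the Cauchy–Schwarz inequality. With the sum ranging over all $S$-edges that meet $U$, this gives
$$c\|h\|^2\le\sum_{uu'}|h(u)^2-h(u')^2|\le\big(|S|\,\langle h,(I-P)h\rangle\big)^{1/2}\big(2|S|\,\|h\|^2\big)^{1/2}.$$
All eigenvalues of the block $U$ are therefore at most $1-\eta$, where $\eta=c^2/(2|S|^2)$. Define
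$$\varphi(\lambda)=\max\Big\{0,\,1-\frac{1-\lambda}{\eta}\Big\},\qquad\omega(u)=\min\big\{1,\,|(\varphi(P)\mathbf 1)(u)|\big\}$$
for sound $u$, and $\omega(u)=0$ otherwise.

The matrix $\varphi(P)$ vanishes on the block $U$, which gives (W1).

To compare vertices of two graphs, replace $\varphi$ by a polynomial that agrees with it on both spectra. The numbers $(P^i\mathbf 1)(u)$ are normalized counts of walks through sound vertices, so they depend only on the type of $u$. This gives (W2).

For (W3), take a polynomial $\pi$ within $\varepsilon$ of $\varphi$ on $[-1,1]$, and define $\omega_\varepsilon$ with $\pi$ in place of $\varphi$. This function is local. Since $\|\varphi(P)\mathbf 1-\pi(P)\mathbf 1\|_2\le\varepsilon\sqrt n$, the $\ell^1$-error is at most $\varepsilon n$.

In the situation of (W4), $P\mathbf 1=\mathbf 1$ holds on the component of $u$, and $\varphi(1)=1$. ∎

### 3.3 The Parameters

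For each $k\ge2$, fix a connected cubic bipartite graph $Y=Y_k$ of treewidth at least $2k+2$, for instance a large hexagonal torus. We choose these graphs with different sizes for different $k$. Fix a vertex $g_0$ of $Y$ and a proper 3-edge-coloring. Let $E(g)$ be the set of edges at a vertex $g$.

**Definition 3.9** (cf. [6]). For $j\in\{0,1\}$, the graph $D_k^j$ has two kinds of vertices.

- For each edge $e$ of $Y$, there are two *terminals* $(e,0)$ and $(e,1)$. They are labeled by the color of $e$ and joined by a $z$-edge.
- For each vertex $g$ and each $\beta\in\mathbb Z_2^{E(g)}$ with $\sum_e\beta_e=j\cdot\mathbb 1[g=g_0]$, there is an *inner vertex* $(g,\beta)$. It is labeled by the side of $g$ in the bipartition. It is joined to the three terminals $(e,\beta_e)$ by edges with a new label $q$.

These two connected graphs are not isomorphic. In $D^0_k$, one can choose a terminal from every pair so that $|\mathcal V_Y|$ inner vertices have all their neighbors chosen. In $D^1_k$, adding up the parity conditions of such a choice would give $0=1$.

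A *cell* of a graph is a connected component of its subgraph of $z$-edges and $q$-edges. With $n_k=|\mathcal V_{D_k^1}|+4|\mathcal E_{Y_k}|$, we define
$$f_k(G)=\min\Big\{1,\ \frac{n_k}{n}\sum_{\text{cells }K\simeq D_k^1}\ \ \prod_{u\text{ terminal of }K}\omega(u)\Big\}.$$

**Proposition 3.10.** *The parameter $f_k$ is testable and 2-WL-invariant.*

*Proof.* Cells are disjoint. By (W3), replacing $\omega$ by $\omega_\varepsilon$ therefore changes $f_k$ by at most $n_k\varepsilon$. If we distribute each summand evenly over its cell, the result is a truncated average of a local function. Hence $f_k$ is testable.

Let $K\simeq D_k^1$ be a cell with positive product. We claim that the neighbors within $K$ of any vertex have pairwise different types. Vertex labels settle all cases except that of two inner vertices $(g,\beta)\ne(g,\beta')$. Choose $e$ with $\beta_e\ne\beta'_e$. The unique $q$-neighbors of these two vertices with the color of $e$ are $z$-partners, so they have different types by (W1). The claim follows from (F1).

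Now let $u\in K$, and let $u'$ be a vertex of the same type in any graph, with cell $K'$. By (F1) and the claim, walks from $u$ in $K$ and from $u'$ in $K'$ are determined by their sequences of types. The same sequences occur in both cells, with the same edge labels.

Two such walks have the same endpoint iff the first sequence followed by the reverse of the second describes a closed walk. By (F1), this holds at $u$ iff it holds at $u'$. Matching the endpoints of corresponding walks thus gives a type-preserving isomorphism $K\to K'$. By (W2), it preserves $\omega$.

The share of each vertex in the sum is therefore a function of its type, which proves invariance. ∎

### 3.4 Graphs That Limited Networks Cannot Distinguish

Let $X$ be $R$-faithful. The graph $G^j(X)$ contains one copy of $B(X)$ for every edge $e$ of $Y$, with vertices $(e,v,a)$ and $(e,v,a,b)$. For each $v\in X$, we add inner vertices $(g,v,\beta)$ that complete the terminals $(e,v,a)$ to a copy of $D^j_k$. Upper vertices receive a label of their own. We call $v$ the *base point* of a vertex, and $e$ or $g$ its *site*.

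The maximum degree is $|S|+7$, and the label set does not depend on $k$. For finite $X$, the graph has $n_k|X|$ vertices, and all terminals have weight 1 by (W4). Hence
$$f_k(G^0(X))=0,\qquad f_k(G^1(X))=1.\tag{4}$$

**Lemma 3.11.** *If $X$ is also $2^N$-faithful, Duplicator survives $N$ rounds of the bijective $(k+1)$-pebble game on $G^0(X)$ and $G^1(X)$. For $X=\Gamma$, she survives forever. Her bijections preserve base points.*

*Proof.* Call a partial map $y$ from $X$ to $\mathbb Z_2$ *$m$-consistent* if $y(wv)=y(v)+\psi(w)$ whenever $v$ and $wv$ are in its domain and $w$ is a word over $S_\Lambda$ of length at most $m$.

If $X$ is $m$-faithful, a $2m$-consistent map has an $m$-consistent extension to any further point $v$. If $v=wv_1$ with $v_1$ in the domain and $|w|\le m$, set $y(v)=y(v_1)+\psi(w)$. Any two such choices agree by $2m$-consistency. If there is no such choice, set $y(v)=0$. The conditions with $wv=v$ hold by faithfulness. For $X=\Gamma$, the same argument works with $m=\infty$.

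We say that $\alpha\in\mathbb Z_2^{\mathcal E_Y}$ has its *defect at* $g^*$ if
$$\sum_{e\in E(g)}\alpha_e=\mathbb 1[g=g_0]+\mathbb 1[g=g^*]\quad\text{for all }g .$$
Define $\theta_{\alpha,y}$ by
$$(e,v,a)\mapsto(e,v,a+\alpha_e),\qquad(e,v,a,b)\mapsto(e,v,a+\alpha_e,b+\alpha_ey(v)),$$
$$(g,v,\beta)\mapsto(g,v,\beta+\alpha|_{E(g)}).$$
Suppose that $y$ is 1-consistent. As in (3), $\theta_{\alpha,y}$ is then an isomorphism between the subgraphs of $G^0(X)$ and $G^1(X)$ induced by the vertices with base point in the domain of $y$ and site different from $g^*$.

By the theorem of Seymour and Thomas [12], the treewidth bound provides a *haven*. It assigns to every set $Z$ of at most $2k+2$ vertices a component $\mathcal H(Z)$ of $Y-Z$, such that $Z\subseteq Z'$ implies $\mathcal H(Z')\subseteq\mathcal H(Z)$. Let $Z$ consist of all pebbled vertex sites and the endpoints of all pebbled edge sites. Duplicator maintains three invariants:

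- **(P1)** The pebbles are matched by $\theta_{\alpha,y}$, where $y$ is defined on the pebbled base points.
- **(P2)** $y$ is $2^t$-consistent if $t$ rounds remain.
- **(P3)** The defect of $\alpha$ lies in $\mathcal H(Z)$.

Initially, $\alpha=0$ and $y$ is empty. Lifting a pebble preserves the invariants.

Duplicator defines her bijection separately for each site and base point $v$. Let $Z'$ be $Z$ together with the at most two vertices of that site. She chooses a path in $\mathcal H(Z)$ from the defect to $\mathcal H(Z')$ and adds its edges to $\alpha$, obtaining $\alpha'$. She also extends $y$ to $v$, obtaining $y'$. On the vertices with this site and base point, she plays $\theta_{\alpha',y'}$.

The path avoids $Z$, so the images of the remaining pebbles do not change. The invariants therefore hold wherever Spoiler places the pebble, and they guarantee a partial isomorphism. ∎

**Proposition 3.12.** *Let $r$ or $T$ be finite. If $X$ is finite and $L$-faithful for sufficiently large $L$, then every $(k,r,T)$-network agrees on $G^0(X)$ and $G^1(X)$.*

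*Proof.* For $r=\infty$ and finite $T$, this follows from Lemma 3.11 and (F2).

Let $r$ be finite, and first consider $X=\Gamma$. The refinement is well defined on these infinite graphs because their degree is bounded. Positions from which Duplicator survives forever preserve distances, since each distance is definable with three variables. Her bijections thus match the $r$-close extensions of corresponding tuples. By induction on $t$, corresponding $r$-close tuples have the same color $\chi^{(t)}$.

Her first $k$ moves consequently give a color-preserving bijection between the $r$-close $k$-tuples of $G^0(\Gamma)$ and of $G^1(\Gamma)$ whose first entry has base point $1$.

Now let $X$ be finite with $L\ge\max\{R,4r+1\}$. The natural covering map $G^j(\Gamma)\to G^j(X)$ is an isomorphism on every $2r$-ball. It therefore preserves the initial color of each $r$-close tuple and maps its $r$-close extensions bijectively to those of its image. By induction, it preserves all colors.

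Finally, right multiplication of base points acts on $G^j(X)$ by automorphisms, and it is transitive on base points. At every step, the color multiset of $G^j(X)$ thus consists of $|X|$ copies of a multiset that does not depend on $j$. ∎

*Proof of Theorem 3.1.* The first part follows from Proposition 3.10, Equation (4) and Proposition 3.12.

For the second part, let $f=\sum_{k\ge2}2^{1-k}f_k$. The series converges uniformly, so $f$ is testable and 2-WL-invariant. For $i\ne k$, the two graphs built from $Y_k$ have no cell isomorphic to $D_i^1$. Their $f$-values therefore differ by $2^{1-k}$. ∎

The construction has two consequences that do not mention networks.

**Corollary 3.13.** *Let $k\ge2$.*

1. *The testable parameter $f_k$ is determined by the homomorphism counts from graphs of treewidth at most 2. No function of finitely many homomorphism counts from graphs of treewidth at most $k$ approximates it with error below $\frac12$.*
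2. *Some first-order property is 2-WL-invariant on $\mathcal G$ but is not definable on $\mathcal G$ in $(k+1)$-variable counting logic.*

*Proof.* (1) The first statement follows from [8]. Any finite family of counts from graphs of treewidth at most $k$ agrees on two graphs on which Duplicator survives sufficiently many rounds with $k+1$ pebbles [11]. Apply Lemma 3.11 and (4).

(2) Consider the following first-order property: all $S$-neighbors of sound vertices are sound, and every sound vertex lies in a cell isomorphic to $D_k^1$ whose terminals are all sound. The first clause is expressible in $\mathsf C^3$, and by (W4) it gives all sound vertices weight 1. The proof of Proposition 3.10 then shows that the property is 2-WL-invariant. It holds in $G^1(X)$ and fails in $G^0(X)$. By Lemma 3.11, no fixed sentence with $k+1$ variables separates all of these pairs. ∎

## 4 Local Convolutions on Hyperfinite Graphs

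The graphs of the previous section are expanders. We now show that the unbounded gap disappears on graphs that can be cut into small pieces.

**Definition 4.1.** A class $\mathcal C\subseteq\mathcal G$ is *hyperfinite* if for every $\gamma>0$ there is an $r$ such that each $G\in\mathcal C$ splits into components of at most $r$ vertices after deleting at most $\gamma n$ edges.

Examples are bounded-degree classes with an excluded minor and classes of uniformly polynomial growth. The latter include contact graphs of well-separated points in space. We use the fractional view of hyperfiniteness (cf. [18, 21]), together with the observation that a good fractional partition can be computed by a convolution on pairs.

**Theorem 4.2.** *Let $k\ge2$, let $f:\mathcal G\to[0,1]$ be testable and $k$-WL-invariant, and let $\mathcal C$ be hyperfinite. On $\mathcal C$, the parameter $f$ is a uniform limit of mean-pooling networks of order $k+1$.*

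*Proof.* Given $\varepsilon$, take $\rho$ and $\delta\le1$ from Definition 2.2. Put $\gamma=\delta/(12\nu_\rho)$, and take $r$ from Definition 4.1.

*Step 1: a fractional partition.* Let $G\in\mathcal C$, and let $\Omega$ be its set of $r$-close pairs. For $\xi\in[0,1]^\Omega$, extended by zero to all pairs, consider the convex function
$$J(\xi)=\sum_u\Big|1-\sum_v\xi(v,u)\Big|+\sum_v\ \sum_{uu'\in\mathcal E_G}|\xi(v,u)-\xi(v,u')| .$$
Its minimum is at most $2\gamma n$. To see this, set $\xi(v,u)=1/|C|$ if $u$ and $v$ lie in the same component $C$ of Definition 4.1, and zero otherwise.

With $\operatorname{sgn}(0)=0$, a subgradient of $J$ has the following entry at $(v,u)$:
$$-\operatorname{sgn}\Big(1-\sum_{v'}\xi(v',u)\Big)+\sum_{u':\,uu'\in\mathcal E_G}\operatorname{sgn}\big(\xi(v,u)-\xi(v,u')\big).$$
Its squared norm is at most $(d+1)^2\nu_rn$. The squared diameter of the domain is at most $\nu_rn$.

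Run projected subgradient descent from $0$ with step size $1/m$, and let $\xi$ be the average of the first $m^2$ iterates. The standard convergence bound gives
$$J(\xi)\le2\gamma n+\frac{(1+(d+1)^2)\,\nu_rn}{2m}\le3\gamma n$$
for an integer $m$ that does not depend on $G$. All values of $\xi$ are multiples of $1/Q$, where $Q=m^3$.

Each descent step aggregates over one further vertex within distance $2r$ of both $v$ and $u$. Hence $\xi(v,u)$ is determined by a bounded number of refinement steps with radius $2r$.

*Step 2: replacing $G$ by small pieces.* Put $F_{v,i}=\{u\mid Q\,\xi(v,u)\ge i\}$. Let $G^*$ be the disjoint union of the induced subgraphs $G[F_{v,i}]$, for $v\in\mathcal V_G$ and $1\le i\le Q$.

A vertex $u$ has $Q\sum_v\xi(v,u)$ copies in $G^*$. The total number of edges leaving the sets $F_{v,i}$ is $Q$ times the second term of $J$. Each such edge affects the $\rho$-balls of at most $\nu_\rho$ vertices of its piece.

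The ball counts of $G^*$ and of $Q$ copies of $G$ therefore have $\ell^1$-distance at most $2\nu_\rho QJ(\xi)\le\delta Qn/2$. It follows that $G^*$ has at least $Qn/2$ vertices and that $\|\mathit{ball}_\rho(G^*)-\mathit{ball}_\rho(G)\|_1\le\delta$. Thus $|f(G^*)-f(G)|\le\varepsilon$.

*Step 3: reading the pieces.* Consider the refinement of order $k+1$ and radius $2r$. By Step 1, it determines membership in $F_{v,i}$ after boundedly many steps. All tuples from $F_{v,i}\cup\{v\}$ are $2r$-close. Keeping the first entry at $v$, the refinement therefore simulates $k$-WL on $G[F_{v,i}]$ with the remaining entries.

Each piece has at most $\nu_r$ vertices. So there is a $T$, independent of $G$, such that $\chi^{(T)}(v,\dots,v)$ determines the $k$-WL equivalence class of $G[F_{v,i}]$ for every $i$.

Let $G,H\in\mathcal C$ satisfy $\|\mathit{col}(G)-\mathit{col}(H)\|_1\le\delta/(4\nu_r)$. After taking disjoint copies, we may assume that both have $n$ vertices. All but $\delta n/(8\nu_r)$ vertices of each graph can be matched to vertices of the same color in the other.

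Delete the pieces of the unmatched vertices from $G^*$ and $H^*$. This removes a fraction of at most $\delta/4$ of the vertices, in whole components. Each $f$-value therefore changes by at most $\varepsilon$. The remaining graphs are $k$-WL-equivalent by (F3), so they have the same $f$-value. Altogether $|f(G)-f(H)|\le4\varepsilon$, and Lemma 2.5 completes the proof. ∎

## 5 Conclusion

We showed that restricting 2-WL to a bounded radius loses local information, and that no fixed order recovers it. For message passing, testability and 1-WL-invariance describe exactly what mean-pooling networks approximate on bounded-degree graphs of all sizes. For higher orders, the corresponding description is false. On hyperfinite graphs, it holds up to one additional order.

Two questions remain. First, we do not know whether the additional order in Theorem 4.2 is necessary. Second, our parameters are built for the separation, and the constants $R$ and $c$ come from a non-constructive argument. An explicit example, or one arising from a natural learning task, would show how relevant the gap is in practice.

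## References

1. O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
2. W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
3. P. Barceló, E. Kostylev, M. Monet, J. Pérez, J. Reutter, J. P. Silva. The logical expressiveness of graph neural networks. ICLR, 2020.
4. J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
5. L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I; and L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II. Preprints, 2024.
6. J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
7. C. Damke, V. Melnikov, E. Hüllermeier. A novel higher-order Weisfeiler-Lehman graph convolution. arXiv:2007.00346, 2020.
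8. Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.
9. G. Elek. Parameter testing in bounded degree graphs of subexponential growth. *Random Structures & Algorithms* 37, 2010.
10. M. Ershov, A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Invent. Math.* 179, 2010.
11. E. Fluck, T. Seppelt, G. L. Spitzer. Going deep and going wide: counting logic and homomorphism indistinguishability over graphs of bounded treedepth and treewidth. arXiv:2308.06044, 2023.
12. P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.
13. L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.
14. S. Hauke, P. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C2. Preprint, 2025.
15. G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471.
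16. G. Kun, A. Thom. Preprint on non-sofic generalized wreath products, 2026.
17. M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. ICLR, 2024.
18. L. Lovász. Hyperfinite graphings and combinatorial optimization. *Acta Math. Hungar.* 161, 2020.
19. H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.
20. D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. STACS, 2024.
21. I. Newman, C. Sohler. Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42, 2013.
22. OpenAI. Preprint constructing a non-sofic group, 2026.
23. M. Otto. Graded modal logic and counting bisimulation. Preprint, 2019.
24. B. Rossman. On the constant-depth complexity of $k$-clique. STOC, 2008.
25. K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.
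26. J. Zhou, J. Feng, X. Wang, M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. NeurIPS, 2023.
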